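\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Optimal Sequential Detection of Sparse Changes\\ with Few Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $N$ data streams, observed by separate sensors, of which an unknown sparse subset changes distribution at an unknown time. Before the change the sensors may send $R$ messages per time step on average, and they may never send more than $B$ messages in one step. We determine the minimum detection delay to first order, over all interactive protocols, jointly in the sparsity, the average run length $\gamma$, $R$ and $B$. We also determine it when the sensors receive no feedback. Two effects appear that are absent when $N$ is fixed. Feedback can shorten the delay by an arbitrarily large factor. The limit $B$ creates a new detection domain, in which the delay is $\sqrt{\log\gamma/(BI)}$, where $I$ is the Kullback--Leibler number of one stream. An integral equation describes the passage to this domain from the domain of logarithmic delay. The optimal rules are based on p-values, and the results hold for normal and non-normal models.
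\end{abstract}

\section{Introduction}

Consider $N$ sensors, the $n$th of which observes $X^n_1,X^n_2,\ldots$. From an unknown time $\nu$ onward, the observations of the sensors in an unknown set $\cN$ follow a new distribution. A fusion center must raise an alarm soon after $\nu$, and its average run length (ARL) in the absence of a change must be at least $\gamma$. The rules known to be optimal for large $N$ and small $\#\cN$ combine statistics from all $N$ sensors at every time step. We ask which delay can be attained when only a few sensors can be heard.

Chan \cite{Chan17} found the minimum delay for normal mean shifts when all data are available at the center, using a modification of the mixture rule of \cite{XS13}. With $\log\gamma\sim N^\zeta$ and a fraction $N^{-\beta}$ of the streams affected, there are three domains: the delay tends to one, is logarithmic in $N$, or is polynomial in $N$. The logarithmic constant extends the detection boundary of \cite{Ingster97,DJ04}, whose fixed-sample form for non-normal mixtures is in \cite{CW14}.

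Huang \cite{Huang23}, whose paper is our starting point, combined p-values by the sparsity likelihood score of \cite{Hu23}, and stated the constant of the polynomial domain. Poisson and binomial streams were studied there by simulation. Gong, Kipnis and Xie \cite{GKX24} combined p-values by higher criticism in a regime corresponding to $\zeta=0$. Neither paper restricts communication. A recent survey is \cite{HK26}.

Mei \cite{Mei05}, Tartakovsky and Veeravalli \cite{TV08}, and Fellouris and Moustakides \cite{FM12} studied decentralized detection with all sensors affected, $N$ fixed and $\gamma\to\infty$. In that setting sensors with local memory attain the centralized first-order delay without feedback \cite{Mei05}.

Banerjee and Veeravalli \cite{BV14} and Liu, Zhang and Mei \cite{LZM16} allowed an unknown affected subset. They used censoring \cite{RWB96}, in which a sensor transmits only when its statistic is large. Their optimality results are for a fixed number of sensors. Feedback was used to adjust the censoring level in \cite{Ren15}. To our knowledge, no earlier lower bound shows how the delay for a sparse change depends on the number of messages as $N$ grows.

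In this work we find the minimum delay under an average limit and a peak limit on the number of messages. The lower bound covers protocols in which every sensor hears every message, messages have any length, and silence is informative and free. The two limits act in different ways. The average limit decides when the center can first suspect a change. The peak limit decides how quickly the suspicion can be raised to the level of evidence $\log\gamma$. Without feedback the average limit governs both tasks. As a special case, without either limit, we obtain the first-order delay for exponential families, including the boundary between the logarithmic and polynomial domains.

The paper is organized as follows. Section \ref{sec:model} describes the model and the protocols. Section \ref{sec:lower} states the lower bounds, and Section \ref{sec:upper} gives stopping rules that attain them. Section \ref{sec:num} evaluates the optimal delays for normal streams, and Section \ref{sec:nonnormal} treats other models. The proofs are in the Appendices.

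\section{Model and assumptions}\label{sec:model}

Let $P$ be a known nondegenerate distribution on the real line, and let
\begin{equation}\label{model}
\frac{dQ}{dP}(x)=e^{\theta x-\psi(\theta)},\qquad \psi(\theta)=\log\int e^{\theta x}\,dP(x),
\end{equation}
where $\theta\ne0$ is a fixed interior point of $\{\psi<\infty\}$. Write $I=\int\log(dQ/dP)\,dQ$. Under $P_{\nu,\cN}$ the $X^n_t$ are independent, with law $Q$ if $n\in\cN$ and $t\ge\nu$, and law $P$ otherwise. Under $P_\infty$ they all have law $P$.

A \emph{protocol} divides each time step into finitely many slots. The \emph{public record} consists of a common random seed and the outcomes of all earlier slots. It determines which sensor owns the next slot. That sensor either stays silent or sends a message, which may be any finite binary string. Its action may depend on the public record, its own observations so far, and private randomness. At the end of each step the center decides from the public record whether to stop. This defines the stopping rule $T$, and we use $T$ to denote the whole protocol. Since the sensors see everything that the center sees, every form of feedback is included.

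A protocol is \emph{one-way} if each sensor has one slot per step, and its action depends only on the seed and on its own observations and randomness.

Let $M_t$ be the number of messages in step $t$. Let $B$ be an integer and $0<R\le B\le N$. A protocol is \emph{admissible} if
\begin{equation}\label{adm}
\gamma\le E_\infty T<\infty,\qquad E_\infty\sum_{t=1}^TM_t\le R\,E_\infty T,\qquad M_t\le B\ \mbox{ for all }t.
\end{equation}
The second condition bounds the long-run message rate of a system that is restarted after each false alarm. For one-way protocols we impose no peak limit, that is, we take $B=N$.

The detection delay for changes that affect at least $V$ streams is
\begin{equation}\label{delay}
D_N^{(V)}(T)=\sup_{\nu\ge1}\ \max_{\#\cN\ge V}E_{\nu,\cN}(T-\nu+1\mid T\ge\nu).
\end{equation}
This is the criterion of \cite{Huang23} with $\#\cN\ge V$ in place of $\#\cN=V$. Our lower bounds use only sets of size $O(V\log N)$.

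Write $L=\log N$ and $b=\log\gamma$. We assume that, as $N\to\infty$,
\begin{equation}\label{scale}
V=N^{1-\beta+o(1)},\quad b=N^{\zeta+o(1)},\quad R=N^{\kappa+o(1)},\quad B=N^{\omega+o(1)},\quad \gamma/L\to\infty,
\end{equation}
where $0<\beta\le1$, $0\le\zeta<\infty$, $0\le\omega\le1$ and $-\infty<\kappa\le\omega$. This allows $V$ or $B$ to be fixed, $\gamma$ to be a power of $N$, and $R$ to tend to zero.

\section{Detection delay lower bounds}\label{sec:lower}

For $\lambda>0$ let $K(\lambda)=\log\int(dQ/dP)^\lambda dQ$. The ratio $K(\lambda)/\lambda$ is the R\'enyi divergence of order $1+\lambda$, and it decreases to $I$ as $\lambda\downarrow0$. For $c,v\ge0$ define
\begin{equation}\label{H}
H(c,v)=\inf_{\lambda>0:\ K(\lambda)<\infty}\frac{v+cK(\lambda)}{\lambda}.
\end{equation}
Roughly, after $cL$ observations an affected stream reaches the likelihood ratio $N^{H(c,v)}$ with probability $N^{-v}$. The function $H$ is nondecreasing, homogeneous of degree one and upper semicontinuous, and therefore continuous on $[0,\infty)^2$. Also
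\begin{equation}\label{Hprop}
H(c,0)=cI,\qquad H(c,v)-H(c',v)\ge(c-c')I\quad\mbox{for }c\ge c'.
\end{equation}
For $y\ge0$ and $x\le1$, let $w_y=(1-\beta-y)^+$ and
\begin{equation}\label{rho}
\rho(y,x)=\min\big\{c\ge0:\ H(c,v)\ge\max(1-x-v,\ \beta+v-w_y)\mbox{ for some }v\in[0,w_y]\big\}.
\end{equation}
Informally, $\rho(y,x)L$ is the first time at which some local threshold is crossed by at most $N^x$ unaffected streams, and by enough affected streams to give evidence $N^{\min(y,1-\beta)}$. The function $\rho$ is nondecreasing in $y$ and nonincreasing in $x$. If $w_y=0$, then $\rho(y,x)=\max(1-x,\beta)/I$.

Put $w=w_\zeta$ and
\[
k_0=\rho(\zeta,\omega)L,\qquad k_1=\max\{\rho(\zeta,\omega),\rho(0,\kappa)\}L .
\]
Let $k_2>k_1$ be the unique solution of $G(k_2)=b$, where
\begin{equation}\label{G}
G(k)=B\int_{k_1}^{k}\Big\{\big[H(j,wL)-\beta L\big]^++(k-j)I\Big\}\,dj .
\end{equation}
The integral has the following meaning. From time $k_1$ after the change, the center can locate $B$ affected sensors per step. A sensor located at time $j$ brings the evidence in the first term. It then supplies evidence at rate $I$ without sending further messages. Define
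\begin{equation}\label{Dstar}
D^*=\max\Big\{k_0+\frac b{VI},\ k_2\Big\},\qquad
D^\circ=\max\Big\{\rho(\zeta,1)L+\frac b{VI},\ \rho(\zeta,\kappa)L\Big\}.
\end{equation}

\begin{thm}\label{thm1}
Assume (\ref{model}) and (\ref{scale}), and let $T=T_N$ be admissible.

{\rm (a)} For every such sequence of protocols,
\[
D_N^{(V)}(T)\ge D^*-o(D^*+\log N).
\]

{\rm (b)} If the protocols are one-way, then
\[
D_N^{(V)}(T)\ge D^\circ-o(D^\circ+\log N).
\]
\end{thm}

\medskip
The protocols in Theorem \ref{thm1} may depend on $V$ and $\theta$. By (\ref{G}), $k_2-k_1\le\sqrt{2b/(BI)}$, and $G(k)\sim BIk^2$ when $k/L\to\infty$. Hence
\begin{align}
D^*&=\max\{\rho(\zeta,\omega),\rho(0,\kappa)\}\log N+o(\log N)
&&\mbox{if }\ b/\min(VL,BL^2)\to0,\label{dom1}\\
D^*&\sim\max\Big\{\frac{\log\gamma}{VI},\ \sqrt{\frac{\log\gamma}{BI}}\Big\}
&&\mbox{if }\ b/\min(VL,BL^2)\to\infty.\label{dom2}
\end{align}
The condition in (\ref{dom2}) is equivalent to $D^*/L\to\infty$. Formula (\ref{Dstar}) also covers the transition between (\ref{dom1}) and (\ref{dom2}). In the square-root domain the first-order delay does not depend on the sparsity or on $R$.

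\section{Optimal detection using polls and roll calls}\label{sec:upper}

The rules have one tuning parameter, an integer $W$, which plays the part of the window limit in \cite{Lai95}. Time is divided into epochs of length $W$. The first epoch is cut short at a length drawn uniformly from $\{1,\ldots,W\}$. All memory is cleared between epochs, so it is enough to describe one epoch, $1\le t\le W$.

We use the two-sided p-values of \cite{Huang23}. Let $S^n_{st}=\sum_{u=s}^tX^n_u$, and let $F$ be its distribution function under $P_\infty$. Draw $\varphi^n_{st}$ uniformly from $[F(S^n_{st}-),F(S^n_{st})]$, with independent randomization for each $(n,s,t)$, and put $p^n_{st}=2\min(\varphi^n_{st},1-\varphi^n_{st})$. The \emph{score} of sensor $n$ is
\begin{equation}\label{J}
J^n_t=\min\Big\{W,\ \Big\lfloor\max_{1\le s\le t'\le t}\log^+\frac1{W^2p^n_{st'}}\Big\rfloor\Big\}.
\end{equation}
It is nondecreasing in $t$, and $q_{it}:=P_\infty(J^n_t\ge i)\le e^{-i}$. Let
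\[
g=\lceil\log^2W\rceil,\qquad i_0=\log\frac{2NW}R,\qquad i_1=\log\frac{NW^2}B,\qquad i_2=\log\frac{NW^5}b .
\]
The center can hear sensors in the order of any statistic that has finitely many values. It runs through the values, offers each sensor a slot at each value, and closes the step after $B$ messages. This is the ordered transmission idea of \cite{BS08}, and it relies on silent slots being free. There are three kinds of step.

\medskip
\emph{Poll.} The sensors report their scores in decreasing order, up to $B$ messages. Let $\widehat C_{it}$ be the number of reported scores that are at least $i$. The center computes the statistic of Berk--Jones type \cite{BJ79}
\begin{equation}\label{BJ}
\cP_t=\min_{1\le i\le W}\Pr\{\mathrm{Binomial}(N,q_{it})\ge\widehat C_{it}\},
\end{equation}
and stops if $\cP_t\le1/(2\gamma W^2)$.

\medskip
\emph{Enrolment.} The sensors that are not yet members and have $J^n_t\ge i_1$ report their scores in decreasing order, up to $B$ messages. Those heard become \emph{members}. We write $t_n$ for the time at which $n$ is enrolled, and call $J^n_{t_n}$ its entry score.

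\medskip
\emph{Roll call.} A member is \emph{senior} if $t-t_n\ge g$. Its slope $\sigma_n$ is $(t-t_n)^{-1}\log(1/p^n_{t_n+1,t})$, rounded down to a multiple of $1/g$ and capped at $g$. The seniors report their slopes in \emph{increasing} order, up to $B$ messages. Put $\widehat\sigma_n=\sigma_n$ for those heard. For the other seniors let $\widehat\sigma_n$ be the last slope reported; their silence shows that $\sigma_n\ge\widehat\sigma_n$. The center stops if
\begin{equation}\label{roll}
\Sigma_t:=\sum_{n\ \mathrm{senior}}\Big\{\Big(1-\frac1g\Big)\big[J^n_{t_n}+\widehat\sigma_n(t-t_n)\big]-i_2\Big\}^+\ \ge\ b+\frac bW+\log2 .
\end{equation}
This is a soft-thresholded sum, as in \cite{XS13,LZM16}. A single step updates the evidence of all seniors, however many there are.

\medskip
The feedback rule $T^*$ starts each epoch \emph{asleep}. While it is asleep, every step is a poll in which only sensors with $J^n_t\ge i_0$ take part. When $\cP_t\le R/(2BW^3)$, it wakes for the rest of the epoch. While it is awake, step $t$ is a poll of all sensors if $t\equiv0\pmod g$, a roll call if $t\equiv1\pmod g$, and an enrolment otherwise.

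The one-way rule $T^\circ$ has $B=N$ and never wakes. Each sensor simply sends its score whenever the score is at least $i_0$.

\begin{thm}\label{thm2}
Assume (\ref{model}) and (\ref{scale}). Let $D=D^*$ in {\rm (a)} and $D=D^\circ$ in {\rm (b)}, and suppose that
\begin{equation}\label{Wcond}
W/(D+\log N)\to\infty,\qquad\log^2W=o(D+\log N).
\end{equation}
Then the following hold as $N\to\infty$.

{\rm (a)} The rule $T^*$ is admissible for large $N$, and
\[
D_N^{(V)}(T^*)=D^*+o(D^*+\log N).
\]

{\rm (b)} The rule $T^\circ$ is admissible for large $N$, and
\[
D_N^{(V)}(T^\circ)=D^\circ+o(D^\circ+\log N).
\]
\end{thm}

\medskip
The rules depend on $V$ and $\theta$ only through (\ref{Wcond}). The choice $W=\lceil L^4\rceil$ serves for all $V$ and $\theta$ with $D\le L^3$, and $W=N+\lceil b^2\rceil$ serves for all the others. When $D=o(\log N)$, the theorems say only that the minimum delay is $o(\log N)$.

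\section{Numerical illustration}\label{sec:num}

Let $P=N(0,1)$ and $Q=N(\Delta,1)$. Then $I=\Delta^2/2$ and $H(c,v)=cI+2\sqrt{cIv}$, so that
\begin{equation}\label{rhonormal}
\rho(y,x)=2\Delta^{-2}\min_{0\le v\le w_y}\Big\{\Big[\sqrt{\max(1-x,\ \beta-w_y+2v)}-\sqrt v\Big]^+\Big\}^2 .
\end{equation}
For $\frac{1-\zeta}2<\beta<1-\zeta$, the value $\rho(\zeta,1)$ is the constant $2\Delta^{-2}\rho_Z(\beta,\zeta)$ of \cite{Chan17,Huang23}. Table \ref{tab} is computed from (\ref{rhonormal}). Its entries are limits and not simulation results.

\begin{table}[ht]
\centering
\caption{Minimum delay divided by $2\Delta^{-2}\log N$, with $R=N^\kappa$ and $B=N$.}
\label{tab}
\begin{tabular}{ll|ccccc|c}
\hline
$(\beta,\zeta)$ & Protocol & $\kappa=-1/2$ & $-1/8$ & $0$ & $1/4$ & $1/2$ & $\kappa=1$\\
\hline
$(1/2,1/4)$ & one-way & 0.525 & 0.314 & 0.250 & 0.134 & 0.125 & 0.125\\
 & feedback & 0.268 & 0.125 & 0.125 & 0.125 & 0.125 & 0.125\\
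\hline
$(1/4,1/2)$ & one-way & 0.525 & 0.314 & 0.250 & 0.134 & 0.043 & 0\\
 & feedback & 0.129 & 0.038 & 0.018 & 0.006 & 0 & 0\\
\hline
\end{tabular}
\end{table}

For $(\beta,\zeta)=(1/2,1/4)$, a one-way network needs $N^{1/2+o(1)}$ messages per step to match the centralized delay. With feedback it is enough for the whole network to send, on average, one message every $N^{1/8}$ steps. For $(\beta,\zeta)=(1/4,1/2)$ and $\kappa=1/2$, the ratio of the two minimum delays tends to infinity. These gains require $\zeta>0$: if $\zeta=0$ and $B=N$, then $D^*$ and $D^\circ$ agree to first order.

The peak limit acts more abruptly. Take $(\beta,\zeta)=(1/2,1/4)$ and $R=1$. As $\omega$ falls from $1/2$ to $1/4$, the normalized delay rises only from $0.125$ to $0.134$. For $\omega<1/4$ the delay is $N^{(1/4-\omega)/2+o(1)}$. The transition takes place when $B$ is of order $\log\gamma/\log^2N$. There the normalized delay $r$ solves
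\[
(r-r_1)(r-\beta)+\tfrac43\sqrt w\,\big(r^{3/2}-r_1^{3/2}\big)=\frac{I\log\gamma}{B\log^2N},\qquad r_1=\frac{Ik_1}{L}.
\]

\section{Applications to non-normal models}\label{sec:nonnormal}

The model enters $D^*$ and $D^\circ$ only through $K$. Thus Theorems \ref{thm1} and \ref{thm2} give the minimum delays for the two non-normal examples of \cite{Huang23}. With $R=B=N$ the first-order delay is $\rho(\zeta,1)\log N+\log\gamma/(VI)$.

\subsection{Poisson and binomial models}
For a change from Poisson$(\Delta_0)$ to Poisson$(\Delta_1)$,
\[
K(\lambda)=\Delta_1\big[(\Delta_1/\Delta_0)^\lambda-1\big]-\lambda(\Delta_1-\Delta_0).
\]
For a change from Binomial$(n_0,p_0)$ to Binomial$(n_0,p_1)$,
\[
K(\lambda)=n_0\log\big[p_1^{1+\lambda}p_0^{-\lambda}+(1-p_1)^{1+\lambda}(1-p_0)^{-\lambda}\big].
\]

\subsection{General known distributions}
Let $P\ne Q$ be known and mutually absolutely continuous on any sample space, with $K(\lambda)<\infty$ for some $\lambda>0$. The proof of Theorem \ref{thm1} uses only likelihood ratios and applies unchanged. Replacing each observation by its log likelihood ratio gives an exponential tilt with $\theta=1$, so Theorem \ref{thm2} applies as well.

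\appendices

\section{Proof of Theorem \ref{thm1}}

Constants $C$ may depend on $P$, $Q$ and the fixed exponents, but not on $N$ or the protocol. Let $\Lambda$ be the likelihood ratio of $Q^k$ to $P^k$, and let $F_k(u)$ be the power of the most powerful test of level $u$. The function $F_k$ is concave. The randomized p-value $p$ of this test is uniform under $P^k$, and almost surely
\begin{equation}\label{roc}
\Lambda=F_k'(p)\le F_k(p)/p .
\end{equation}
By Chernoff's bound and (\ref{H}),
\begin{equation}\label{chern}
Q^k\{\log\Lambda>H(k,v)\}\le e^{-v},\qquad v\ge0 .
\end{equation}

\medskip
{\sc Reduction to one window}. We adapt the argument of \cite{Lai95,Chan17}. Let $k=O(L+b)$, and choose $A\to\infty$ with $A\le L$ and $Ak/\gamma\to0$. Draw $s\ge1$ with probability $P_\infty(T\ge s)/E_\infty T$. Then draw the public record $\cR$ before time $s$ from its law under $P_\infty$ given $T\ge s$. Each time belongs to at most $k$ windows $[s,s+k)$. By (\ref{adm}) and Markov's inequality, except with probability $2/A$,
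\begin{equation}\label{good}
\alpha:=P_\infty(T<s+k\mid\cR)\le\frac{Ak}\gamma,\qquad
E_\infty\Big(\sum_{t=s}^{\min(T,s+k-1)}M_t\Bigm|\cR\Big)\le AkR .
\end{equation}
Fix $(s,\cR)$ satisfying (\ref{good}). Let $P_0$ be the conditional law with no change. Let $P_1$ be the conditional law with a change at time $s$ in a random set $\cN$, whose distribution does not depend on $(s,\cR)$ and satisfies $\Pr(\#\cN\ge V)\to1$. If
\begin{equation}\label{goal}
P_1(T<s+k)\to0
\end{equation}
uniformly over such $(s,\cR)$, then averaging gives a time $s$ and a set $\cN$ with $\#\cN\ge V$ and $P_{s,\cN}(T<s+k\mid T\ge s)\to0$. Hence $D_N^{(V)}(T)\ge[1-o(1)]k$. All the bounds below have this uniformity.

Let the input $\xi_n$ of sensor $n$ consist of its private randomness and its observations before time $s+k$. Let $\Lambda_n$ be the likelihood ratio of its $k$ observations in the window. Given the seed, a specified sequence of slot outcomes occurs exactly when each sensor's input is consistent with that sensor's own slots. This is the rectangle property of communication protocols \cite{KN97}, used for statistical lower bounds in \cite{BGMNW16}. It shows that the $\xi_n$ remain independent given $\cR$.

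Let $\Pi$ be the record of the window, up to $T$ if $T$ falls in it. It has countably many values, and
\[
\{\Pi=\pi\}=\bigcap_n\{\xi_n\in U_n(\pi)\}
\]
for suitable sets $U_n(\pi)$. Define
\[
\mu_n(\pi)=P_0\{\xi_n\in U_n(\pi)\},\qquad r_n(\pi)=E_0\{\Lambda_n\mid\xi_n\in U_n(\pi)\}\le1/\mu_n(\pi).
\]
We omit the argument when it is $\Pi$.

Except in Case 3 below, each sensor belongs to $\cN$ independently with probability $\epsilon=VL/N=N^{-\beta+o(1)}$. We take $N$ so large that $\epsilon\le1/2$. The likelihood ratio of $\Pi$ is then
\begin{equation}\label{LR}
\cL=\prod_{n=1}^N(1+z_n),\qquad z_n=\epsilon(r_n-1).
\end{equation}
Let $P^{(n)}$ denote either $P_0$ or $P_1(\cdot\mid n\notin\cN)$, as specified in each case. Let $a_n$ be the probability under $P^{(n)}$ that sensor $n$ speaks, that is, sends a message in $\Pi$. With either choice, $r_n=E^{(n)}(\Lambda_n\mid\Pi)$ and $E^{(n)}z_n=0$.

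\begin{lem}\label{lem:silence}
Let $\widetilde P$ be a product law of the inputs that agrees with $P^{(n)}$ except possibly in coordinate $n$. Then
\[
\widetilde E(1-\mu_n;\ n\mbox{ is silent})\le a_n .
\]
In particular $E^{(n)}(1-\mu_n)\le2a_n$.
\end{lem}

{\sc Proof}. Replace $\xi_n$ by an independent input drawn from its $P_0$ law, and let $\Pi'$ be the resulting record. Its law is that of $\Pi$ under $P^{(n)}$. Given the original inputs, $\Pi'\ne\Pi$ with probability $1-\mu_n$. The first difference between the records occurs in a slot of sensor $n$. If $n$ is silent in $\Pi$, it therefore speaks in $\Pi'$. This proves the first claim. For the second, take $\widetilde P=P^{(n)}$ and add the probability that $n$ speaks. \hfill$\square$

\begin{lem}\label{lem:info}
Let $0\le y\le1-\beta$, $x\le1$, $0<c<\rho(y,x)$ and $k\le cL$. Put $u_0=N^{y-1}$, $u_*=N^{x-1}$ and $\phi(z)=\min(|z|,z^2)$. There is $\delta>0$ such that, for large $N$,
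\begin{align}
\epsilon F_k(u)&\le N^{-2\delta}\max(u_0,\sqrt{u_0u}),\qquad 0<u\le u_*,\label{weak}\\
\sum_nE^{(n)}\phi(z_n)&\le N^{y-\delta}\Big(1+N^{-x}\sum_na_n\Big).\label{info}
\end{align}
\end{lem}

{\sc Proof}. By (\ref{rho}) and uniform continuity, there is $\delta>0$ such that
\begin{equation}\label{gap}
H(c,v+3\delta)\le\max(1-x-v,\ \beta+v-w_y)-3\delta,\qquad-3\delta\le v\le w_y .
\end{equation}
Write $u=N^{-f}$ with $f\ge1-x$, and put $v=w_y-(1-y-f)^+/2$. Then $\max(u_0,\sqrt{u_0u})=N^{-\beta-v}$, and the maximum in (\ref{gap}) is at most $f-v$. If $v\ge-3\delta$, then (\ref{chern}) and (\ref{gap}) give
\[
F_k(u)\le Q^k\{\Lambda>N^{H(c,v+3\delta)}\}+N^{H(c,v+3\delta)}u\le2N^{-v-3\delta}.
\]
If $v<-3\delta$, the last bound exceeds one and holds trivially. This proves (\ref{weak}).

Add the randomization of the p-value $p$ in (\ref{roc}) to $\xi_n$, and let $u_1=\min(u_0,u_*)$. Split $\Lambda_n$ into its parts on $\{p\le u_1\}$, $\{u_1<p\le u_*\}$ and $\{p>u_*\}$. Correspondingly $z_n=z'+z''+z'''$, where each term is $\epsilon$ times the centered conditional mean of one part given $\Pi$. By (\ref{roc}) and (\ref{weak}),
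\[
E^{(n)}|z'|\le2\epsilon F_k(u_1)\le2N^{-2\delta}u_0,\qquad
E^{(n)}(z'')^2\le\int_{u_1}^{u_*}\Big(\frac{\epsilon F_k(u)}u\Big)^2du\le N^{-4\delta}u_0L .
\]
The third part takes values in $[0,F_k(u_*)/u_*]$. Conditioning on a set of probability $\mu_n$ moves its mean by at most $1-\mu_n$ times the length of this interval. Thus $|z'''|\le(1-\mu_n)\epsilon F_k(u_*)/u_*$. By Lemma \ref{lem:silence} and (\ref{weak}),
\[
E^{(n)}|z'''|\le2N^{-2\delta}\frac{u_0a_n}{u_*}\ \mbox{ if }u_*\le u_0,\qquad
E^{(n)}(z''')^2\le2N^{-4\delta}\frac{u_0a_n}{u_*}\ \mbox{ if }u_*>u_0 .
\]
Since $\phi(z_n)\le9[\phi(z')+\phi(z'')+\phi(z''')]$, summing over $n$ gives (\ref{info}). \hfill$\square$

\medskip
We need two more facts. By Jensen's inequality, $E^{(n)}r_n^{1+\lambda}\le E^{(n)}\Lambda_n^{1+\lambda}=e^{kK(\lambda)}$. Hence, if $k/L$ is bounded away from zero, there is $C$ such that
\begin{equation}\label{tail}
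E^{(n)}(r_n\log r_n;\ r_n>e^{Ck})\le N^{-2},\qquad
P_1\Big\{\max_n\max(r_n,\Lambda_n)>e^{Ck}\Big\}\to0 .
\end{equation}
Also $P_1(T<s+k)\le P_1(\log\cL>b')+\alpha e^{b'}$ for every $b'$. If $b/L$ is bounded away from zero, then $\log(Ak)=o(b)$. In that case (\ref{goal}) follows from
\begin{equation}\label{suff}
\log\cL\le[1-\delta+o_p(1)]\,b\quad\mbox{under }P_1,\mbox{ for some }\delta>0 .
\end{equation}
We now prove (\ref{goal}) for four choices of $k$.

\bigskip
Case 1: $k=\lfloor cL\rfloor$ with $0<c<\rho(0,\kappa)$.

Take $P^{(n)}=P_0$. By (\ref{good}), $\sum a_n\le N^{\kappa+o(1)}$. Since $z-\log(1+z)\le\phi(z)$ for $z\ge-1/2$, Lemma \ref{lem:info} with $(y,x)=(0,\kappa)$ gives
\[
-E_0\log\cL=\sum_nE_0[z_n-\log(1+z_n)]\to0 .
\]
By Pinsker's inequality, the total variation distance between the two laws of $\Pi$ tends to zero. As $\alpha\to0$, (\ref{goal}) follows.

\bigskip
Case 2: $k=\lfloor cL\rfloor$ with $0<c<\rho(\zeta,x)$, where $x=\omega$ in general and $x=\kappa$ for a one-way protocol.

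If $\zeta=0$, this is contained in Case 1, so let $\zeta>0$. Take $P^{(n)}=P_1(\cdot\mid n\notin\cN)$, and let $a_n'=P_1(n\mbox{ speaks}\mid n\in\cN)$. The peak limit gives
\begin{equation}\label{peak}
\sum_n[(1-\epsilon)a_n+\epsilon a_n']\le Bk,\qquad\mbox{so that}\quad\sum_na_n\le2Bk .
\end{equation}
For a one-way protocol, let the sensors continue to the end of the window after $T$, and include these slots in $\Pi$. Then $a_n$ does not depend on the laws of the other inputs, and (\ref{good}) gives $\sum a_n\le AkR+N\alpha$. In both situations $\sum a_n\le N^{x+o(1)}$.

The law of $\Pi$ under $P_1$ has density $1+z_n$ with respect to its law under $P^{(n)}$. By (\ref{tail}) and Lemma \ref{lem:info} with $y=\min(\zeta,1-\beta)$,
\[
E_1\log\cL=\sum_nE^{(n)}[(1+z_n)\log(1+z_n)-z_n]\le CL\sum_nE^{(n)}\phi(z_n)+\frac1N=o(b).
\]
The data processing inequality gives $P_1(T<s+k)\log(1/\alpha)\le E_1\log\cL+\log2$. Since $\log(1/\alpha)\ge[1-o(1)]b$, (\ref{goal}) follows.

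\bigskip
Case 3: $b/(VL)$ is bounded away from zero, and $k=\lfloor(1-2\delta)(b/V+\log d)/I\rfloor$, where $d=\lfloor N/V\rfloor$ and $0<\delta<1/2$.

Form $V$ disjoint groups of $d$ sensors, and let $\cN$ contain one uniformly chosen sensor from each group. Here let $\cL$ be the likelihood ratio of all the inputs. It is the product of the group averages of the $\Lambda_n$. For a group with affected sensor $n$, the logarithm of the average is at most
\[
(1-\delta)\frac bV+\Big[\log\Lambda_n-(1-\delta)\Big(\frac bV+\log d\Big)\Big]^++\log\Big(1+\frac1d\sum_{n'\ne n}\Lambda_{n'}\Big),
\]
where the sum is over the group. The last term has mean at most $\log2$. The middle term has bounded mean, because $\log\Lambda_n$ has variance $O(k)$ and its mean lies below the subtracted quantity by a multiple of $k$. Thus $\log\cL\le(1-\delta)b+O_p(V)$, which gives (\ref{suff}).

\bigskip
Case 4: either
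\begin{itemize}
\item[(i)] $b/(BL^2)\to\infty$ and $k=\lfloor(1-\delta)\sqrt{b/(BI)}\rfloor$ with $0<\delta<1$, or
\item[(ii)] $b/(BL^2)$ has a finite positive limit, $\zeta\le1-\beta$, and $k=\lfloor cL\rfloor$ with $k_1/L<c<\lim k_2/L$.
\end{itemize}

Take $P^{(n)}$, $a_n$ and $a_n'$ as in (\ref{peak}). Let $S$ be the set of affected sensors that speak, so that $\#S\le Bk$. We first show that, under $P_1$,
\begin{equation}\label{speakers}
\log\cL\le\sum_{n\in S}\log^+(\epsilon\Lambda_n)+o_p(Bk^2).
\end{equation}
Put $Y_n=\log^+(1+z_n)$. We bound $\sum Y_n$ over three classes of sensors.

\emph{Unaffected sensors.} The quantity $E^{(n)}(r_n-1)^+$ is the total variation distance between the laws of $\Pi$ given $n\in\cN$ and given $n\notin\cN$. Couple the two runs by using the same other inputs. The records agree if $n$ is silent in both, so the distance is at most $a_n+a_n'$. By (\ref{peak}),
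\[
E_1\sum_{n\notin\cN}Y_n\le\sum_n\epsilon(a_n+a_n')\le Bk .
\]

\emph{Silent affected sensors.} If $\mu_n\ge1/2$, then $Y_n\le\epsilon(1/\mu_n-1)\le1-\mu_n$. Outside the exceptional event in (\ref{tail}), every $Y_n$ is at most $Ck$, and therefore $Y_n\le2Ck(1-\mu_n)$ for all $n$. By Lemma \ref{lem:silence}, the sum of these bounds over the silent affected sensors has mean at most $2Ck\epsilon\sum a_n=o(Bk^2)$.

\emph{Sensors in $S$.} We have $Y_n\le\log^+(\epsilon\Lambda_n)+\log2+r_n/\Lambda_n$. A change of measure gives
\[
E_1(r_n/\Lambda_n;\ n\in S)=\epsilon E^{(n)}(r_n;\ n\mbox{ speaks})=\epsilon a_n' .
\]
The last two terms therefore sum to $O_p(Bk)$ over $S$. This proves (\ref{speakers}).

In (i), by (\ref{chern}), all affected sensors have $\log\Lambda_n\le H(k,2L)\sim kI$ with probability at least $1-1/N$. Hence $\log\cL\le[1+o_p(1)]BIk^2$, which gives (\ref{suff}).

In (ii) we have $\omega=\zeta$ and $w=1-\beta-\zeta$. Let $S_j$ consist of the sensors in $S$ whose first message is in the $j$th step of the window. Then $\#S_j\le B$. By (\ref{tail}), any $o_p(BL)$ sensors can be dropped from the sum in (\ref{speakers}).

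We first drop the early speakers. Suppose $k_1>0$, and let $k'=\lfloor c'L\rfloor$ with $0<c'<k_1/L$. If $c'<\rho(\zeta,\zeta)$, then the Neyman--Pearson lemma, the concavity of $F_{k'}$, and (\ref{weak}) with $y=x=\zeta$ give
\[
E_1\sum_{j\le k'}\#S_j\le\sum_n\epsilon F_{k'}(a_n)\le\epsilon F_{k'}(u_0)\sum_n\Big(1+\frac{a_n}{u_0}\Big)=o(B).
\]
Otherwise $\rho(\zeta,\omega)\le c'<\rho(0,\kappa)$, which forces $\kappa<\omega$. By (\ref{good}), the first $k'$ steps contain $o_p(B)$ messages under $P_0$. The total variation bound of Case 1, applied to these steps, shows that the same holds under $P_1$. In both situations $\sum_{j\le k'}\#S_j=o_p(B)$. If $k_1=0$, put $k'=0$.

Next write $\Lambda_n=\Lambda'_{nj}\Lambda''_{nj}$, where the factors belong to the first $j$ and the last $k-j$ observations. Fix $\eta>0$. By (\ref{chern}), the expected number of affected sensors with $\log\Lambda'_{nj}>H(j,(w+\eta)L)$ for some $j\le k$ is at most $kN\epsilon N^{-w-\eta}=o(B)$. We drop these too. Given $\cN$, the set $S_j$ is independent of the last $k-j$ observations, so
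\[
E_1\sum_j\sum_{n\in S_j}|\log\Lambda''_{nj}-(k-j)I|=O(Bk^{3/2}).
\]
It now follows from (\ref{speakers}) that
\[
\log\cL\le B\sum_{k'<j\le k}\Big\{\big[H(j,(w+\eta)L)-\beta L\big]^++(k-j)I\Big\}+o_p(BL^2).
\]
Letting $\eta\downarrow0$ and $c'\uparrow k_1/L$ gives $\log\cL\le G(k)+o_p(b)$. Since $\lim G(k)/b<1$, (\ref{suff}) holds.

\bigskip
{\sc Proof of Theorem} \ref{thm1}(a). By passing to subsequences, we may assume that $b/(VL)$ and $b/(BL^2)$ converge in $[0,\infty]$. If either limit is infinite, then (\ref{dom2}) holds, and Cases 3 and 4(i) give the result.

Suppose both limits are finite, so that $\zeta\le\min(1-\beta,\omega)$. Cases 1 and 2 give the lower bound $k_1-o(L)$. This covers the term $k_0+b/(VI)$ of $D^*$ if the first limit is zero, and the term $k_2$ if the second limit is zero. If the first limit is positive, then $\zeta=1-\beta$ and $k_0=\beta L/I$, so Case 3 gives $k_0+b/(VI)-o(L)$. If the second limit is positive, Case 4(ii) gives $k_2-o(L)$. \hfill$\square$

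\medskip
{\sc Proof of Theorem} \ref{thm1}(b). Case 2 gives the lower bound $\rho(\zeta,\kappa)L-o(L)$, which suffices if $b=o(VL)$. Along a subsequence on which $b/(VL)$ is bounded away from zero, $\rho(\zeta,1)=\beta/I$, and Case 3 gives the other term of $D^\circ$. \hfill$\square$

\section{Proof of Theorem \ref{thm2}}

By Theorem \ref{thm1}, only admissibility and the upper bounds have to be shown. Put $\ell=D+L$. When analyzing an epoch, we let the protocol run to the end of it even after an alarm.

\begin{lem}\label{lem:null}
Under $P_\infty$, an epoch of either rule contains an alarm with probability at most $1/\gamma$, and its expected number of messages is at most $R$.
\end{lem}

{\sc Proof}. The count $C_{it}=\#\{n:J^n_t\ge i\}$ is Binomial$(N,q_{it})$, and $\widehat C_{it}\le C_{it}$. A union bound over $(i,t)$ shows that some poll has $\cP_t\le u$ with probability at most $W^2u$. So the polls raise an alarm with probability at most $1/(2\gamma)$, and the center wakes with probability at most $R/(2BW)$. The expected number of messages is at most $NWe^{-i_0}+BW\cdot R/(2BW)=R$.

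For the roll calls, let
\[
Z_n=(1-1/g)\max_{t'<t\le W}\big[J^n_{t'}+\log(1/p^n_{t'+1,t})\big].
\]
For fixed $(t',t)$, the two summands are independent, and each is stochastically at most a standard exponential variable. Hence $E_\infty e^{Z_n}\le W^2g^2\le W^4$. Every $\Sigma_t$ is at most $\sum_{n=1}^N(Z_n-i_2)^+$, and
\[
E_\infty\exp\Big\{\sum_n(Z_n-i_2)^+\Big\}\le(1+W^4e^{-i_2})^N\le e^{b/W}.
\]
By Markov's inequality, (\ref{roll}) occurs with probability at most $1/(2\gamma)$. \hfill$\square$

\medskip
Now let a change with $\#\cN\ge V$ occur at time $\nu$ of an epoch, and call $j=t-\nu+1$ the \emph{elapsed time}. An event is \emph{likely} if its probability is $1-O(W^{-2})$, uniformly in $\nu$ and $\cN$.

\begin{lem}\label{lem:count}
Suppose $\ell=O(L)$. The following hold for large $N$, at any fixed time $t$ of the epoch with elapsed time at least $cL$.

{\rm (a)} If $c,v>0$ and $h<H(c,v)$, then an affected sensor has $J^n_t\ge(h+v)L$ with probability at least $N^{-v}$.

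{\rm (b)} If $0\le y<1-\beta$, $x\le1$ and $c>\rho(y,x)$, then there are a constant $\delta'>0$ and a level $1\le i\le W$ with $Ne^{-i}\le N^{x-\delta'}$ for which it is likely that
\[
\Pr\{\mathrm{Binomial}(N,q_{it})\ge C_{it}\}\le\exp(-N^{y+\delta'}).
\]
\end{lem}

{\sc Proof}. (a) Cram\'er's theorem \cite{CP11} states that, for i.i.d.\ real variables $Y_i$ and every real $u$,
\[
k^{-1}\log\Pr(Y_1+\cdots+Y_k\ge ku)\to-\sup_{\lambda\ge0}\{\lambda u-\log Ee^{\lambda Y_1}\}.
\]
Choose $0<v'<v$ and $h'$ with $\max(h,0)<h'<H(c,v')$, and let $k=\lceil cL\rceil$. By (\ref{H}), $\lambda h'-cK(\lambda)\le v'$ for all $\lambda>0$. Hence $Q^k(\Lambda\ge N^{h'})\ge N^{-v}$ for large $N$.

Thin the test $\{\Lambda\ge N^{h'}\}$ at random so that its power is exactly $N^{-v}$. Its level is then at most $N^{-h'-v}$, so $F_k(N^{-h'-v})\ge N^{-v}$. The two-sided p-value is at most twice the p-value in (\ref{roc}). Since $\log W=o(L)$ and $W/L\to\infty$, (a) follows from (\ref{J}).

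(b) By (\ref{Hprop}), (\ref{rho}) and continuity, there are $0<v<w_y$ and $h$ such that
\[
\max(0,\ 1-x-v,\ \beta+v-w_y)<h<H(c,v).
\]
Take $i=\lceil(h+v)L\rceil$. Then $Nq_{it}\le Ne^{-i}\le N^{1-h-v}$, and $1-h-v<x$. Put $d=VN^{-v}/4$. By (a), $C_{it}$ is a sum of independent indicators with mean at least $Nq_{it}+2d$. By Bernstein's inequality, the probabilities of $\{C_{it}<Nq_{it}+d\}$ and of $\{\mathrm{Binomial}(N,q_{it})\ge Nq_{it}+d\}$ are both at most
\[
\exp\big\{-C^{-1}\min(d,\ d^2N^{h+v-1})\big\}.
\]
The two terms in the minimum have exponents $1-\beta-v$ and $1-2\beta-v+h$, and both exceed $y$. \hfill$\square$

\begin{lem}\label{lem:power}
Fix $0<\delta<1/2$. For either rule, if the epoch has at least $D+2\delta\ell$ steps from $\nu$ onward, then an alarm by elapsed time $D+2\delta\ell$ is likely.
\end{lem}

{\sc Proof}. By passing to subsequences, we may assume that $\ell=O(L)$ or $\ell/L\to\infty$. For $T^*$, the first alternative implies $\zeta\le\min(1-\beta,\omega)$. By (\ref{Dstar}), $b=O(V\ell)$, and for $T^*$ also $b=O(B\ell^2)$. Let $\eta>0$ be small compared with $\delta^2$. The constants implied in terms such as $O(\eta\ell)$ do not depend on $\eta$. We shall use the bound
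\begin{equation}\label{bin}
\Pr\{\mathrm{Binomial}(N,q_{it})\ge m\}\le(Ne^{1-i}/m)^m .
\end{equation}

Fix $\cN_0\subset\cN$ with $\#\cN_0=V$. Call $n\in\cN_0$ \emph{typical} if its score is at least $jI-\eta\ell$ at every elapsed time $j\le2\ell$ of the epoch. By (\ref{roc}), every window has $\log(1/p^n_{st})\ge\log\Lambda-\log2$, where $\Lambda$ is the likelihood ratio of that window. Chernoff's bound and (\ref{Wcond}) then show that a sensor is atypical with probability exponentially small in $\ell$. By Markov's inequality, it is likely that fewer than $\eta V$ sensors of $\cN_0$ are atypical.

\medskip
\emph{Waking.} Put $j_1=k_1+\eta(1+2/I)\ell$. We claim that $T^*$ is likely to be awake before elapsed time $j_1$, except possibly when $\ell=O(L)$, $\beta=1$ and $\omega>0$.

If $\ell=O(L)$ and $\beta<1$, apply Lemma \ref{lem:count}(b) with $(y,x)=(0,\kappa)$ and $c=\rho(0,\kappa)+\eta/2$. The level $i$ exceeds $i_0$, so a sleeping center obtains $\widehat C_{it}=\min(C_{it},B)$. If $C_{it}\le B$, then $\cP_t\le\exp(-N^{\delta'})$. Otherwise (\ref{bin}) gives $\cP_t\le eN^{\kappa-\delta'}/B$. Both bounds are below $R/(2BW^3)$.

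If $\ell/L\to\infty$, or if $\beta=1$ and $\omega=0$, then
\[
k_1I+\eta\ell\ge\log(2NBW^3/R)\ge i_0
\]
for large $N$. A typical sensor has at least this score at elapsed time $\lceil k_1+2\eta\ell/I\rceil$, and one such report wakes the center. This proves the claim.

\medskip
In Cases 1 and 2 below, $k$ is the first elapsed time not less than $D+\delta\ell$ at which $t\equiv0\pmod g$. In Cases 3 and 4 it is the first at which $t\equiv1\pmod g$. Since $g=o(\ell)$, we have $k\le D+2\delta\ell$.

\bigskip
Case 1: the rule $T^*$, with $\ell=O(L)$, $\omega>\zeta$ and $w>0$.

The center is awake at elapsed time $k$. Apply Lemma \ref{lem:count}(b) with $(y,x)=(\zeta,\omega)$. If $C_{it}\le B$, then $\cP_t\le\exp(-N^{\zeta+\delta'})$. Otherwise (\ref{bin}) gives $\cP_t\le e^{-B}$. Both bounds are below $1/(2\gamma W^2)$.

\bigskip
Case 2: the rule $T^*$, with $\ell=O(L)$, $\omega>\zeta$ and $w=0$.

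Here $\zeta=1-\beta$, $V\le B$ and $DI\ge\beta L+b/V$. At least $m=\lceil(1-\eta)V\rceil$ sensors have reached the level $i=\lfloor kI-\eta\ell\rfloor$. If $\beta<1$, the center is awake. If $\beta=1$, then $DI\ge(1-\kappa)L$, so $i\ge i_0$. In both situations $\widehat C_{it}\ge m$, and by (\ref{bin}),
\begin{equation}\label{lorden}
-\log\cP_t\ge m[i-\log(eN/m)]\ge b+V\ell[\delta I-O(\eta)]\ge\log(2\gamma W^2).
\end{equation}

\medskip
\emph{The roll call.} For the next two cases, consider the roll call at elapsed time $k$. Call a senior \emph{bad} if it is unaffected, if it was enrolled before $\nu$, or if its slope is less than $I-2\eta$.

A sensor of the first two kinds has reached the score $i_1$ on observations with law $P$. This has probability at most $e^{-i_1}=B/(NW^2)$. An affected sensor enrolled at or after $\nu$ computes its slope from at least $g$ fresh observations with law $Q$. Given the past at its enrolment, it is therefore bad with probability exponentially small in $g$, and hence at most $W^{-3}$. There are at most $BW$ enrolments. By Markov's inequality, it is likely that fewer than $B$ seniors are bad, and that fewer than $\eta V$ bad seniors lie in $\cN_0$.

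On this event the $B$th smallest slope, if there is one, is at least $I-2\eta$. So every good senior has $\widehat\sigma_n\ge I-2\eta$. A good senior enrolled at elapsed time $j$, with entry score at least some $f=O(\ell)$, then contributes to $\Sigma_t$ at least
\begin{equation}\label{contrib}
f+(k-j)I-(1-\zeta)L-O(\eta\ell).
\end{equation}
All but $o(\ell)$ of the steps with elapsed time in $[j_1,k]$ are enrolments whose members are senior at the roll call.

\bigskip
Case 3: the rule $T^*$, with $\ell=O(L)$, $\omega=\zeta$ and $w>0$.

Apply Lemma \ref{lem:count}(a) with $v$ slightly less than $w$, on a fine finite grid of values of $c$. Note that $VN^{-v}$ exceeds $BW$ by a power of $N$. Since the scores are nondecreasing and $H$ is continuous, it is likely that at every elapsed time $j\in[j_1,k]$ more than $BW$ sensors have a score of at least
\[
f_j=H(j,wL)+wL-\eta L .
\]
By (\ref{rho}) with $y=x=\zeta$, we have $H(k_1,wL)\ge\beta L$. So (\ref{Hprop}) gives $f_j\ge(1-\zeta+\eta)L\ge i_1$. Every enrolment in $[j_1,k]$ therefore adds $B$ members with entry score at least $f_j$. Summing (\ref{contrib}) over the good seniors, and using $1-\zeta=\beta+w$, we obtain
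\[
\Sigma_t\ge G(k)-O(\eta B\ell^2)\ge b+B\ell^2[\delta^2I/2-O(\eta)] .
\]
The second inequality holds because $G(k)\ge G(k_2)+BI(k-k_2)^2/2$. Hence (\ref{roll}) is satisfied.

\bigskip
Case 4: the rule $T^*$, with either $\ell/L\to\infty$, or $\ell=O(L)$, $\omega=\zeta$ and $w=0$.

In the second situation $1-\omega=1-\zeta=\beta$ and $k_1I\ge\beta L$. In both situations, therefore, typical sensors have scores above $i_1$ from elapsed time $j_1$ onward.

If all typical sensors are senior at the roll call, then at least $(1-2\eta)V$ of them are good. If one of them is not senior, it was passed over at every enrolment in $[j_1,k-g]$. Each of those steps then added $B$ members with scores at least as high as its own. In either event there are at least
\[
\min\big\{(1-2\eta)V,\ B[k-k_1-O(\eta\ell)]\big\}
\]
good seniors whose entry score is at least $jI-\eta\ell$, where $j$ is the elapsed time at enrolment. By (\ref{contrib}), each contributes at least $kI-\beta L-O(\eta\ell)$. On the other hand, (\ref{G}) and (\ref{Dstar}) give
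\[
b\le V(DI-\beta L)+o(V\ell),\qquad b\le B(D-k_1)(DI-\beta L)+o(B\ell^2).
\]
Since $k\ge D+\delta\ell$,
\[
\Sigma_t\ge b+\min\big\{V\ell[\delta I-O(\eta)],\ B\ell^2[\delta^2I-O(\eta)]\big\},
\]
and (\ref{roll}) is satisfied.

\bigskip
Case 5: the rule $T^\circ$.

Take $k=\lceil D+\delta\ell\rceil$. If $w>0$, then $\ell=O(L)$. Lemma \ref{lem:count}(b) with $(y,x)=(\zeta,\kappa)$ gives a level $i\ge i_0$ at which the poll raises an alarm. If $w=0$, then $DI\ge\max\{\beta L+b/V,(1-\kappa)L\}$. The level $i=\lfloor kI-\eta\ell\rfloor$ exceeds $i_0$, and (\ref{lorden}) applies. \hfill$\square$

\bigskip
{\sc Proof of Theorem} \ref{thm2}. By Lemma \ref{lem:power} and the equivalence of $P$ and $Q$, a full epoch has a positive probability of alarm under $P_\infty$. So $E_\infty T<\infty$. Let $\tau\le T$ be the number of epochs started. Lemma \ref{lem:null} also bounds the shortened first epoch. Since the epochs use independent data,
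\[
1=P_\infty(T<\infty)\le\frac{E_\infty\tau}{\gamma},\qquad
E_\infty\sum_{t\le T}M_t\le R\,E_\infty\tau .
\]
The peak limit holds by construction. Thus the rule is admissible.

Now fix $\nu$ and $\cN$, and let $k=\lceil D+2\delta\ell\rceil$. Condition on the length of the first epoch and on $T\ge\nu$. By Lemma \ref{lem:null}, the latter conditioning at most doubles probabilities within the current epoch. By Lemma \ref{lem:power}, except with probability $O(W^{-2})$, the delay is at most $k$ if at least $k$ steps of the epoch remain. Otherwise, with the same exception, it is at most $2k$, because the lemma applies to the next epoch. Each later epoch raises an alarm with probability at least $1/2$. The exceptional event therefore adds $O(1/W)$ to the expected delay.

Fewer than $k$ steps remain for at most $k$ of the $W$ possible lengths of the first epoch. As this length varies, $P_\infty(T\ge\nu)$ changes by at most a constant factor. Indeed, the number of full epochs before $\nu$ changes by at most two, there are at most two partial epochs, and each epoch is survived with probability at least $1/2$. Given $T\ge\nu$, the unfavorable lengths thus have probability $O(k/W)=o(1)$. Hence
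\[
D_N^{(V)}(T)\le[1+o(1)](D+2\delta\ell),
\]
and letting $\delta\downarrow0$ completes the proof. \hfill$\square$

\end{document}
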